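# Capacity of Remote Subspace Classification up to a Factor 1+o(1) for Many Classes of Large Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote classification, a device uploads $N$ features of a sample, with $N$ proportional to the communication rate, and a server infers the label. We consider equiprobable classes, each a $K$-dimensional subspace that carries an isotropic Gaussian signal in white Gaussian noise. The *$\epsilon$-classification capacity* is the largest number of such classes that can be told apart with error probability at most a fixed $\epsilon\in(0,1)$. For all $N>K$ and every signal-to-noise ratio (SNR), we prove that the capacity with freely selected classes is within a factor depending only on $\epsilon$ of an explicit cone-packing bound $C_0$. If $N-K$ and $C_0$ both tend to infinity, the capacity is $(e^{-\gamma}+o(1))C_0$, uniformly in $K$ and the SNR, where $\gamma$ is Euler's constant. Under the same two conditions, isotropic random classes are optimal up to a factor $1+o(1)$, and neither condition can be dropped. For fixed $K$ and SNR, the capacity reaches a finite ceiling as the rate grows, and we find this ceiling exactly. These results replace the scaling laws stated by Lan, Du, Popovski and Huang, which we show to be false. The main tool is a new inequality for unions of tubes around subspaces.

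## I. Introduction

An edge server can recognize an object for a mobile device only from the features that the wireless link delivers in time. The link therefore limits how many kinds of object can be recognized. Lan, Du, Popovski and Huang [1] formalized this limit as the *classification capacity*. They studied it for a subspace data model, both when the classes are selected and when they are drawn at random.

Their main result [1, Theorem 1] asserts that the capacity with selection grows exponentially in the rate $R$, with a logarithm of order $RK\log K$. For random classes they give a lower bound that is linear in $R$. This suggests that selection is very valuable. In this work we determine both capacities and find that, for many classes of large codimension, they are asymptotically equal.

### A. Classification and Channel Coding

Subspace classification is dual to noncoherent communication with unitary space-time signals [2], [3]. For a related ensemble with Gaussian bases, Nokleby, Rodrigues and Calderbank [2] bound the exponent of the number of classes from both sides. Their bounds do not meet at fixed SNR.

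The standard tools for finer results are Shannon's cone-packing and random-coding arguments [4] and the meta-converse [5]. They leave a gap in the constant term even for the additive Gaussian channel. For that channel, Taricco [6] shows that random spherical codes lie $\gamma$ nats below the cone-packing bound and leaves this gap open. Zlatanov [7] finds the same constant at high SNR. Our random-coding calculation follows the same pattern. The new step is a converse showing that, in the subspace model, *every* choice of classes asymptotically loses these $\gamma$ nats.

### B. Classification and Partial Coverings

Cone packing treats the decision regions as disjoint tubes that fill the sphere. To improve on it, one must show that tubes overlap. Hoehner and Kur [8] prove that $L$ antipodal pairs of equal caps with total measure one cover at most a fraction $1-e^{-1}+o(1)$ of $\mathbb S^{N-1}$, provided $L\to\infty$ and $\ln L=o(\sqrt N)$. This is the case $K=1$ of our geometric problem, with a restriction on $L$. Jin, Li, Tan and Wang [9] solve the cap problem exactly for at most $N+1$ caps.

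We need every $K$ and arbitrarily many tubes. Our proof uses the Alexandrov–Bakelman–Pucci contact method, in the Riemannian form due to Cabré [10]. The idea of adding one-dimensional transport maps is borrowed from Barthe's proof of the Brascamp–Lieb inequality [11].

### C. Contributions and Organization

The error target $\epsilon\in(0,1)$ is fixed throughout. The contributions are as follows.

- **Capacity with class selection:** We determine the capacity within a constant factor for all parameters. We determine it within a factor $1+o(1)$ when the codimension and the capacity both grow (Theorem 1). The converse rests on an overlap inequality for tubes (Lemma 2).
- **Corrected scaling laws:** For fixed $K$ and SNR, the capacity saturates in the rate (Proposition 1). For fixed SNR and large $K$ and $N-K$, its logarithm has order $\min\{K,N-K\}$. When $K/N$ also stays away from $0$ and $1$, we expand the logarithm through its constant term (Proposition 2).
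- **Capacity with random classes:** When the codimension and the capacity both grow, the gain from selection tends to one (Theorem 2). It need not do so if either stays bounded (Proposition 3).

*Organization:* Section II gives the model. Sections III and IV treat selected and random classes, and Section V concludes. The longer proofs are in the Appendix.

## II. Models and Metrics

Logarithms are natural. The symbols $c$ and $O(\cdot)$ involve absolute constants, while $c_\epsilon$ and $O_\epsilon(\cdot)$ involve constants depending only on $\epsilon$. Their values may change between occurrences.

### A. Classification Model

We use the model of [1]. Class $i\in\{1,\dots,L\}$ is given by $\mathbf U_i\in\mathbb R^{N\times K}$ with orthonormal columns. Its samples are
$$\mathbf x=\mathbf U_i\mathbf s+\mathbf w,\qquad \mathbf s\sim\mathcal N(0,S\mathbf I_K),\quad \mathbf w\sim\mathcal N(0,\mathbf I_N),$$
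with $\mathbf s$ and $\mathbf w$ independent. Here $S>0$ is the data SNR, and $m=N-K\ge1$ is the codimension. Labels are equiprobable.

Let $\theta_i(\mathbf x)\in[0,\pi/2]$ be the angle between $\mathbf x$ and the $i$-th subspace. The maximum-likelihood classifier picks the smallest angle. Its error probability is $P_e=1-P_c$.

Let $\mu$ be the uniform probability on $\mathbb S^{N-1}$. Under $\mu$, each angle has distribution function $F$ and density
$$f(\theta)=\frac{2\sin^{m-1}\theta\,\cos^{K-1}\theta}{\mathrm B(K/2,m/2)}.$$
Under class $i$, the direction $\mathbf x/\|\mathbf x\|$ has $\mu$-density $\Lambda(\theta_i)$, where
$$\Lambda(\theta)=(1+S)^{-K/2}\Big(1-\frac{S}{1+S}\cos^2\theta\Big)^{-N/2}$$
is strictly decreasing. The angle $\Theta$ to the true class satisfies $\tan^2\Theta\overset d=\chi_m^2/((1+S)\chi_K^2)$, with independent chi-square variables.

### B. Communication Model

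A link of rate $R$ delivers $N=\lfloor\beta R\rfloor$ features, where $\beta$ is the slot length divided by the number of bits per feature. We state all results in terms of $N$.

### C. Performance Metrics

The capacity with class selection, $C^{\sf sel}$, is the largest $L$ for which some $L$ subspaces give $P_e\le\epsilon$. As in [1, Assumption 1], all subspaces are available. The capacity with random classes, $C^{\sf rnd}$, is the largest $L$ for which independent isotropic subspaces give $\mathbb EP_e\le\epsilon$. Clearly $1\le C^{\sf rnd}\le C^{\sf sel}$.

**Definition 1** (Cone-Packing Bound). Let $\Pr(\Theta\le r_\epsilon)=1-\epsilon$, and put $C_0=1/F(r_\epsilon)$. Equivalently, let $\mathsf B\sim\mathrm{Beta}(K/2,m/2)$ and $\Pr(\mathsf B\le b)=\epsilon$. Then
$$\frac1{C_0}=\Pr\Big(\mathsf B\ge\frac{(1+S)b}{1+Sb}\Big).$$
We also set
$$M=\max\{2,\min\{N-K,\ln C_0\}\},\qquad \delta_M=\frac{(\ln M)^3}{\sqrt M}.$$

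## III. Classification Capacity with Class Selection

### A. Classification Error Probability

We first express the error probability through the fraction of the sphere covered by tubes of radius $r$,
$$v(r)=\mu\{\min\nolimits_i\theta_i\le r\}.$$

**Lemma 1** (Covering Representation). *Let $\varrho$ have density $-F\Lambda'$ on $(0,\pi/2)$ and an atom of mass $\Lambda(\pi/2)$ at $\pi/2$. Every set of $L$ classes satisfies*
$$P_c=\mathbb E\,\frac{v(\varrho)}{LF(\varrho)}.\tag{1}$$
*Moreover, $C^{\sf sel}\le C_0$.*

*Proof:* We have $P_c=L^{-1}\int\Lambda(\min_i\theta_i)\,d\mu$. Inserting $\Lambda(\theta)=\Lambda(\pi/2)-\int_\theta^{\pi/2}\Lambda'$ gives (1). The case $L=1$ shows that the law of $\varrho$ has mass one.

Next put $\Lambda_0=\Lambda(r_\epsilon)$ and integrate the inequality $\max_i\Lambda(\theta_i)\le\Lambda_0+\sum_i(\Lambda(\theta_i)-\Lambda_0)_+$. This gives $P_c\le 1-\epsilon+\Lambda_0(1/L-1/C_0)$. ∎

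Independent isotropic classes give
$$\mathbb Ev(r)=1-(1-F(r))^L\ge1-e^{-LF(r)}.\tag{2}$$
The next lemma shows that no arrangement of small tubes of large codimension does appreciably better.

**Lemma 2** (Overlap Inequality). *Let $M'\ge2$, $m\ge M'$ and $0<F(r)\le e^{-M'}$. For all $K,L\ge1$ and every set of $L$ classes,*
$$v(r)\le\Big(1+c\,\frac{(\ln M')^2}{\sqrt{M'}}\Big)\big(1-e^{-LF(r)}\big).$$

*Proof:* See Appendix B. ∎

**Lemma 3** (Error Probability Near Capacity). *There is $M_0=M_0(\epsilon)$ with the following property. Suppose $M\ge M_0$ and $L=C_0e^t$ with $|t|\le2$, and put $J=F(r_\epsilon)\Lambda(r_\epsilon)$. Then*
$$P_c\le1-\epsilon+J\,(-\gamma-t+c_\epsilon\delta_M)\quad\text{for every set of $L$ classes},\tag{3}$$
$$\mathbb EP_c\ge1-\epsilon+J\,(-\gamma-t-c_\epsilon M^{-1/2})\quad\text{for $L$ random classes}.\tag{4}$$
*In addition, $C^{\sf rnd}\ge e^{-c_\epsilon M}C_0$ for every value of $M$.*

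*Proof:* See Appendix C. ∎

### B. $\epsilon$-Classification Capacity

**Theorem 1** ($\epsilon$-Classification Capacity with Class Selection). *Fix $\epsilon\in(0,1)$. For all $N>K\ge1$ and all $S>0$,*
$$\big|\ln C^{\sf sel}-\ln C_0+\gamma\big|\le c_\epsilon\delta_M.$$
*In particular, $C^{\sf sel}$ is always within a factor depending only on $\epsilon$ of $C_0$. If $N-K\to\infty$ and $C_0\to\infty$, with $K$ and $S$ varying arbitrarily, then $C^{\sf sel}/C_0\to e^{-\gamma}$.*

*Proof:* Let $M$ be large in terms of $\epsilon$, and write $L=C_0e^t$. Lemma 1 excludes $t>0$, and (3) excludes $-\gamma+c_\epsilon\delta_M<t\le0$. By (4), random classes meet the target at $L=\lfloor C_0\exp(-\gamma-c_\epsilon M^{-1/2})\rfloor$. Rounding changes $t$ by $O(e^{-M})$, since $C_0\ge e^M$. Hence
$$-\gamma-O_\epsilon(M^{-1/2})\le\ln\frac{C^{\sf rnd}}{C_0}\le\ln\frac{C^{\sf sel}}{C_0}\le-\gamma+O_\epsilon(\delta_M).\tag{5}$$
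For bounded $M$, (5) follows from $e^{-c_\epsilon M}C_0\le C^{\sf rnd}\le C^{\sf sel}\le C_0$. ∎

In the high-rate regime of [1], the capacity can be found exactly.

**Proposition 1** (Saturation in the Rate). *Let $F_K$ be the $\chi_K^2$ distribution function, and let*
$$C_\infty=\max\big\{L:\ \mathbb E\big[F_K((1+S)\chi_K^2)^{L-1}\big]\ge1-\epsilon\big\}.$$
*Then $C^{\sf sel}\le C_\infty$ for all $N>K$, with equality if $N\ge KC_\infty$. Moreover, $(1-\epsilon)\ln C_\infty\le KS/2+\ln2$.*

*Proof:* Write the class densities relative to that of $\mathbf z\sim\mathcal N(0,\mathbf I_N)$. This gives
$$P_c=\frac{(1+S)^{-K/2}}L\,\mathbb E\exp\Big(\frac{S}{2(1+S)}\max_i\|\mathbf U_i^T\mathbf z\|^2\Big).$$
Royen's Gaussian correlation inequality [12] states that $\Pr(\mathbf z\in\bigcap_iE_i)\ge\prod_i\Pr(\mathbf z\in E_i)$ for closed, origin-symmetric convex sets $E_i$. Apply it to $E_i=\{\|\mathbf U_i^T\mathbf z\|^2\le y\}$. The maximum above is then stochastically dominated by the maximum of $L$ independent $\chi_K^2$ variables.

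Mutually orthogonal classes attain this bound when $N\ge KL$. Their success probability is the expectation in the definition of $C_\infty$. The last claim is Fano's inequality, because each class has relative entropy at most $KS/2$ with respect to $\mathcal N(0,\mathbf I_N)$. ∎

**Remark 1** (Correction of the Earlier Laws). For fixed $S$, $\epsilon$ and sufficiently large $K$, the lower bound in [1, Theorem 1] diverges with $R$. This contradicts Proposition 1. The derivation of that bound discards a term $\log L$ when solving an implicit equation for $L$. The limit of $\log_2C^{\sf sel}/(RK\log_2K)$ as $R,K\to\infty$ is $0$, not $\beta/2$. The linear growth in [1, Theorem 2] also fails for fixed $K$, since $C^{\sf rnd}\le C_\infty$.

Theorem 1 gives the following laws in their place.

**Proposition 2** (Explicit Scaling Laws). *For $M\ge M_0(\epsilon)$,*
$$C^{\sf sel}=\big(e^{-\gamma}+O_\epsilon(\delta_M)\big)\frac{\mathrm B(K/2,m/2)}{2b^{K/2}(1-b)^{m/2}}\Big(\frac{N(1+S)b}{1+Sb}-K\Big)\frac{(1+Sb)^{N/2}}{(1+S)^{K/2}}.\tag{6}$$
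*Put $\zeta=K/N$ and $I=\frac N2\ln(1+S\zeta)-\frac K2\ln(1+S)$.*

*(a) If $S$ is fixed and $\min\{K,m\}\to\infty$, then $\ln C^{\sf sel}=I+O_{\epsilon,S}(\sqrt I)$, and $I$ has order $\min\{K,m\}$.*

*(b) If, in addition, $\zeta$ stays in a compact subset of $(0,1)$, then*
$$\ln C^{\sf sel}=I-q\sqrt{NV}+\tfrac12\ln(2\pi NV)+\big(\tfrac12-V\big)q^2+\frac{S(1-2\zeta)(q^2-1)}{3(1+S\zeta)}-\gamma+o(1).$$
*Here $q$ is the upper $\epsilon$-quantile of $\mathcal N(0,1)$ and $V=S^2\zeta(1-\zeta)/(2(1+S\zeta)^2)$.*

*(c) If $K$ is fixed, $S\to\infty$ and $\liminf N/S^2>0$, then $C^{\sf sel}\sim C_\infty\exp\big(-(\ln C_\infty)^2/N\big)$.*

*Proof:* See Appendix D. ∎

### C. Ergodic and Outage Classification Capacities

Set $C^{\sf sel}=1$ when $N\le K$. Appending a zero row to every $\mathbf U_i$ leaves $P_e$ unchanged, so $C^{\sf sel}$ is nondecreasing in $R$. The outage capacity of [1] is therefore $C^{\sf sel}$ at the largest rate allowed by the outage constraint, and Theorem 1 applies to it directly. The ergodic capacity is $\mathbb E_RC^{\sf sel}$.

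For fixed $K$ and $S$, Proposition 1 bounds both capacities by $C_\infty$ under any fading law. Both converge to $C_\infty$ if $R\to\infty$ in probability and the outage level is fixed in $(0,1)$.

## IV. Classification Capacity with Random Classes

**Theorem 2** ($\epsilon$-Classification Capacity with Random Classes). *Fix $\epsilon\in(0,1)$. For all $N>K\ge1$ and all $S>0$,*
$$1\le C^{\sf sel}/C^{\sf rnd}\le1+c_\epsilon\delta_M.$$
*Furthermore, for $0<\eta\le1/2$, a single draw of $\lceil(1-\eta)C^{\sf sel}\rceil$ isotropic classes has $P_e\le\epsilon$ with probability at least $1-c_\epsilon\delta_M/\eta$.*

*Proof:* The first claim follows from (5). For the second, we may assume that $\eta/\delta_M$, and hence $M$, is large in terms of $\epsilon$. Theorem 1 then gives $-2\le t\le-\gamma-\eta/2$ for the stated number of classes.

Let $D\ge0$ be the right side of (3) minus $P_c$. By (4), $\mathbb ED=O_\epsilon(J\delta_M)$. If $P_e>\epsilon$, then $D\ge J\eta/2$. Markov's inequality finishes the proof. ∎

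Both quantities in the definition of $M$ are needed.

**Proposition 3** (Cases with a Selection Gain).

*(a) If $\epsilon<1/2$ and $N=2K$, there is an SNR at which $C^{\sf sel}=2$ and $C^{\sf rnd}=1$.*

*(b) If $\epsilon\le1/5$, $N-K=1$ and $N$ is sufficiently large, then as $S\to\infty$ we have $C^{\sf sel}\to\infty$ and $\liminf C^{\sf sel}/C^{\sf rnd}\ge\pi^2/8$.*

*Proof:* See Appendix E. ∎

## V. Concluding Remarks

For the Gaussian subspace model at a fixed error target, the classification capacity is asymptotically $e^{-\gamma}C_0$ whenever the codimension and $C_0$ both grow. Random classes attain this value, because tubes of large codimension cannot be arranged to overlap appreciably less than random ones. Two questions remain open: the exact selection gain in bounded codimension, and the best possible error term in Theorem 1.

## Appendix

### A. The Lower Tail of the Angle

Assume $m\ge2$, and put $n=N-2$. Define
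$$h=\frac{f'}f=(m-1)\cot\theta-(K-1)\tan\theta,\qquad k=-h'=\frac{m-1}{\sin^2\theta}+\frac{K-1}{\cos^2\theta}\ge n.$$
Let $\theta_*\in(0,\pi/2]$ be the zero of $h$. It equals $\pi/2$ when $K=1$. Since $k\ge n$,
$$f(\theta)\le f(\theta_*)e^{-n(\theta-\theta_*)^2/2}.\tag{7}$$

**Lemma 4** (Tail Estimates). *Let $A\ge3$ and $m-1\ge2A$. Define $\theta_1<\theta_*$ by $h(\theta_1)^2=6An$. Then:*

1. *$k\le h^2/(2A)+3n$ on $(0,\theta_*)$, and hence $k\le h^2/A$ on $(0,\theta_1]$;*
2. *$h\le f/F\le(1+1/A)h$ on $(0,\theta_1]$;*
3. *$F(\theta_1)\ge e^{-4A}$.*

*Proof:* On $(0,\theta_*)$ we have $(K-1)\tan^2\theta\le m-1$. Expanding $h^2$ gives $(m-1)\cot^2\theta\le h^2/(m-1)+2(K-1)$. Inserting both bounds in $k=n+(m-1)\cot^2\theta+(K-1)\tan^2\theta$ proves part 1.

Part 2 follows by integrating $(f/h)'=f\,(1+k/h^2)$ from $0$.

By (7), $f(\theta_*)\ge\sqrt{n/2\pi}$. Since $k\ge n$,
$$\ln\frac{f(\theta_*)}{f(\theta_1)}=\int_{\theta_1}^{\theta_*}h\le \frac{h(\theta_1)^2}{2n}=3A.$$
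Part 2 now gives $F(\theta_1)\ge e^{-3A}/\big((1+1/A)\sqrt{12\pi A}\big)\ge e^{-4A}$. ∎

### B. Proof of Lemma 2

Write $p=F(r)$, $\lambda=Lp$ and $v=v(r)$. We always have $v\le\min\{1,\lambda\}\le2(1-e^{-\lambda})$, so we may assume that $M'$ exceeds any given absolute constant.

We build a barrier $G$ that is large on the tubes, and map each point to a nearby point where $G$ is no larger. A Jacobian bound then shows that the uncovered set must be large.

*1) Parameters:* Set
$$\kappa=\frac{5\ln M'}{\sqrt{M'}},\qquad \ell=\ln\frac1\kappa,\qquad A=\frac{16\ell^2}{\kappa^2}\le\frac{M'}5,\qquad a=h(r).$$
Lemma 4 applies, and $p\le e^{-5A}$ implies $r<\theta_1$. For $\theta\ge r$ define
$$s(\theta)=\ln\frac{f(\min\{\theta,\theta_*\})}{f(r)},\qquad s_1=s(\theta_1).$$
Lemma 4 gives $A\le\ln(F(\theta_1)/p)\le(1+1/A)s_1$. It also gives $(m-1)/\sin^2r\le k(r)\le a^2/A$. Thus
$$s_1\ge A/2>\ell,\qquad a\sin r\ge\sqrt2A,\qquad f(r)/a\le(1+1/A)p.\tag{8}$$
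On $[r,\theta_*)$ put $\rho=h^2/a^2$. Part 1 of Lemma 4 and the identity $d(h^2)/ds=-2k$ show that, on this interval,
$$k\le a^2/A,\qquad 1-2s/A\le\rho\le1.\tag{9}$$

*2) The barrier:* Define
$$\psi(s)=\begin{cases}-\ln\big(1-(1-\kappa)e^{-s}\big),&0\le s\le\ell,\\ \psi(\ell)\,e^{-(1+\kappa)(s-\ell)},&s\ge\ell,\end{cases}\qquad \Psi(s)=\int_s^\infty\psi.$$
Then $\psi(0)=\ell$ and $\psi(\ell)\le\kappa$.

For $0\le s\le\ell$ and $u\ge s$, we have $\psi(u)\ge(1-\kappa)e^{-s}e^{-(1+\kappa)(u-s)}$. Convexity of $y\mapsto-\ln(1-y)$ gives $\psi(s)\le\ell e^{-s}$. Also, $\int_s^\infty-\ln(1-e^{-u})\,du\le(\pi^2/6)e^{-s}$. Consequently,
$$\frac{1-\kappa}{1+\kappa}e^{-s}\le\Psi(s)\le3e^{-s}\qquad(0\le s\le\ell),\tag{10}$$
$$\psi=(1+\kappa)\Psi,\qquad \Psi(s)e^s\le e^{\kappa\ell}e^{-\kappa s}\qquad(s\ge\ell),\tag{11}$$
and $\psi\le2\ell\Psi$ everywhere. Put
$$g(\theta)=\begin{cases}\Psi(0)+\ell a(r-\theta),&\theta\le r,\\ \Psi(s(\theta)),&\theta\ge r,\end{cases}\qquad G=\sum_{i=1}^Lg(\theta_i),\qquad \Omega=\{G\le\ell/\kappa\}.$$
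The function $g$ is positive and nonincreasing. Its derivative is Lipschitz and satisfies $|g'|\le2\ell a\,g$.

On $\Omega$ we have $a(r-\theta_i)\le1/\kappa$ for every $i$. By (8), $a\sin\theta_i\ge A$, so
$$\cot\theta_i\le a/A\quad\text{on }\Omega.\tag{12}$$
In particular, no $\theta_i$ vanishes on $\Omega$. Near $\{\theta_i=\pi/2\}$, the function $g(\theta_i)$ is constant if $K\ge2$, and is a smooth function of $\cos^2\theta_i$ if $K=1$. Hence $\nabla G$ is locally Lipschitz near $\Omega$. There $G$ is smooth outside a closed null set, which consists of finitely many level sets of the $\theta_i$.

*3) A determinant bound:* Let $\kappa'=\kappa(1+\kappa)^2$. We claim that, almost everywhere on $\Omega$,
$$\ln\det(\mathbf I+a^{-2}\nabla^2G)\le\kappa'G-\ell\,\#\{i:\theta_i<r\}.\tag{13}$$

The gradient $\mathbf e_i=\nabla\theta_i$ is a unit vector. The spherical Hessian $\nabla^2\theta_i$ has eigenvalues $0$, $\cot\theta_i$ and $-\tan\theta_i$, with multiplicities $1$, $m-1$ and $K-1$. Its trace is $h(\theta_i)$, and
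$$\nabla^2[g(\theta_i)]=g''(\theta_i)\,\mathbf e_i\mathbf e_i^T+g'(\theta_i)\nabla^2\theta_i.$$
On $(r,\theta_*)$,
$$a^{-2}g''=-\rho\psi'+\psi k/a^2,\qquad a^{-2}g'h=-\rho\psi.$$

Set $c_i=-\rho\psi'=\rho(e^\psi-1)$, evaluated at $\theta_i$, if $\theta_i>r$ and $s(\theta_i)<\ell$. Otherwise set $c_i=0$. Write
$$a^{-2}\nabla^2G=\mathbf D+\sum_ic_i\mathbf e_i\mathbf e_i^T.$$
Since $a^{-2}g''(\theta_i)\ge c_i$, (12) gives
$$\mathbf D\succeq-a^{-2}\sum_i|g'(\theta_i)|\cot\theta_i\;\mathbf I\succeq-\frac{2\ell G}A\,\mathbf I\succeq-\tau\mathbf I,\qquad\tau=\frac\kappa8.$$
Add the rank-one terms to $\mathbf I+\mathbf D$ one at a time. Every intermediate matrix is at least $(1-\tau)\mathbf I$. The matrix determinant lemma and $\det(\mathbf I+\mathbf D)\le e^{\operatorname{tr}\mathbf D}$ therefore give
$$\ln\det(\mathbf I+a^{-2}\nabla^2G)\le\operatorname{tr}\mathbf D+\sum_i\ln\Big(1+\frac{c_i}{1-\tau}\Big).$$
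We bound the contribution of each index $i$ to the right side.

- If $\theta_i<r$, the contribution is $-\ell h(\theta_i)/a\le-\ell$.
- If $\theta_i>r$ and $s<\ell$, the trace contributes at most $-\psi+(2\ell+1)\psi/A$, by (9). The logarithm is at most
$$\ln\Big(1+\frac{e^\psi-1}{1-\tau}\Big)\le\psi+\frac\tau{1-\tau}(1-e^{-\psi})\le\psi+\frac\kappa4\Psi.$$
The last step uses $1-e^{-\psi}=(1-\kappa)e^{-s}$ and (10). The sum is at most $(\kappa/4+6\ell^2/A)\Psi\le\kappa\Psi$.
- If $s>\ell$ and $\theta_i<\theta_*$, the contribution is $\kappa\rho\psi+\psi k/a^2\le(\kappa+1/A)(1+\kappa)\Psi\le\kappa'\Psi$.
- If $\theta_i>\theta_*$, the contribution is zero.

This proves (13).

*4) The contact map:* Let $d$ be geodesic distance. For $y\in\Omega$, choose a point $x$ minimizing $a^{-2}G(x)+\frac12d(x,y)^2$ over the sphere. Comparison with $x=y$ gives $G(x)\le G(y)$, so $x\in\Omega$. It also gives $d(x,y)^2\le2\ell/(\kappa a^2)<1$. The first-order condition is
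$$y=T(x):=\exp_x\big(a^{-2}\nabla G(x)\big).$$
Let $\Gamma$ be the compact set of $x\in\Omega$ such that $T(x)\in\Omega$ and $x$ is a minimizer for $y=T(x)$. Then $T(\Gamma)=\Omega$.

Take $x\in\Gamma$ near which $G$ is smooth. Put $y=T(x)$ and $\mathbf Q=\nabla^2\frac12d(\cdot,y)^2$ at $x$. The eigenvalues of $\mathbf Q$ are $1$ and $d\cot d\le1$. Minimality therefore gives
$$0\preceq\mathbf Q+a^{-2}\nabla^2G\preceq\mathbf I+a^{-2}\nabla^2G.$$
For $z$ near $x$ we have $\exp_z(-\nabla\frac12d(z,y)^2)=y$. Differentiating this identity and comparing with $T$ shows that
$$dT_x=(d\exp_x)_{a^{-2}\nabla G(x)}\circ(\mathbf Q+a^{-2}\nabla^2G).$$
The first factor has Jacobian $(\sin d/d)^{N-2}\le1$. Hence $|\det dT_x|\le\det(\mathbf I+a^{-2}\nabla^2G)$.

Now use the area formula for the locally Lipschitz map $T$, the inequality $G(T(x))\ge G(x)$ on $\Gamma$, and (13). Since $e^{-\ell}=\kappa$,
$$\int_\Omega e^{-\kappa'G}d\mu\le\int_\Gamma e^{-\kappa'G}\,|\det dT|\,d\mu\le(1-v)+\kappa v.\tag{14}$$

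*5) The mean of the barrier:* We show that
$$\int_0^{\pi/2}gf\,d\theta\le\frac p\kappa\big(1+O(\kappa\ell)\big).\tag{15}$$

On $(0,r)$, log-concavity gives $f(\theta)\le f(r)e^{-a(r-\theta)}$. This interval contributes at most $3p+\ell f(r)/a$.

The interval on which $0<s<\ell$ has length at most $2\ell/a$, because $h\ge a/2$ there by (9). By (10), it contributes at most $6\ell f(r)/a$.

Put $h_1=h(\theta_1)$. By (7) and (11), the remaining range contributes at most
$$f(r)e^{\kappa\ell}\Big[\int_r^{\theta_1}e^{-\kappa s}d\theta+e^{-\kappa s_1}\Big(\theta_*-\theta_1+\sqrt{\pi/(2n)}\Big)\Big].$$
On $[r,\theta_1]$ we have $-(e^{-\kappa s}/h)'\ge(\kappa-1/A)e^{-\kappa s}$. The integral in the bracket is therefore at most $1/(a\kappa(1-\kappa))$.

Both $\theta_*-\theta_1$ and $\sqrt{\pi/(2n)}$ are at most $h_1/n=6A/h_1$. Also, $\ln(a/h_1)=\int_r^{\theta_1}k/h\le s_1/A$. By (8), the second term in the bracket is at most
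$$\frac{12A}a\,e^{-(\kappa-1/A)s_1}\le\frac{12A}a\,e^{-\kappa A/4}\le\frac1a.$$
Adding these bounds and using the last inequality in (8) proves (15).

*6) Conclusion:* By (15), $w:=\kappa'\int G\,d\mu\le\lambda(1+O(\kappa\ell))$. Outside $\Omega$ we have $\kappa'G>\ell\ge1$. Hence $e^{-\kappa'G}\le\kappa$ there, and $\mu(\Omega^c)\le\min\{1,w\}\le2(1-e^{-w})$. Jensen's inequality and (14) give
$$e^{-w}\le\int e^{-\kappa'G}d\mu\le1-(1-\kappa)v+2\kappa(1-e^{-w}).$$
Thus $v\le\frac{1+2\kappa}{1-\kappa}(1-e^{-w})$. By concavity of $1-e^{-\lambda}$, we obtain $v\le(1+O(\kappa\ell))(1-e^{-\lambda})$. Finally, $\kappa\ell=O((\ln M')^2/\sqrt{M'})$. ∎

### C. Proof of Lemma 3

*1) A change of variable:* Under $\mu$, let $\xi=\ln\tan\theta$ have density $\varphi=f\sin\theta\cos\theta$ and distribution function $\Phi$. Put
$$H=(\ln\varphi)'=N\cos^2\theta-K,\qquad\alpha=\varphi/\Phi,\qquad\nu=mK/N\ge\tfrac12,\qquad\Delta=\tfrac12\ln(1+S).$$
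The variable $\ln\tan\Theta$ has density $\varphi(\xi+\Delta)$, so $\Lambda=\varphi(\xi+\Delta)/\varphi(\xi)$. Define $\xi_\epsilon$ by $\Phi(\xi_\epsilon)=1-\epsilon$. Then $r_\epsilon$ corresponds to $\xi_0=\xi_\epsilon-\Delta$, and $J=\varphi(\xi_\epsilon)/\alpha(\xi_0)$.

Direct differentiation gives
$$-H'=\frac N{2\cosh^2\xi}=\frac{2(m-H)(K+H)}N.$$
Let $\xi_*$ be the zero of $H$. It follows that
$$2\nu e^{-2|\xi-\xi_*|}\le-H'\le2\nu e^{2|\xi-\xi_*|},\qquad -H'\le2\nu+2H\ \text{ if }H\ge0.\tag{16}$$

Consider the density of $u=\sqrt\nu(\xi-\xi_*)$. Its logarithm has derivative zero at $0$ and second derivative between $-2e^{3|u|}$ and $-2e^{-3|u|}$. The density therefore lies between a fixed positive continuous function and a fixed exponentially decaying function. We record three consequences:
$$|\xi_\epsilon-\xi_*|=O_\epsilon(\nu^{-1/2}),\qquad c_\epsilon\sqrt\nu\le\varphi(\xi_\epsilon)\le\varphi(\xi_*)=O(\sqrt\nu),\tag{17}$$
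$$|H(\xi)|=O_\epsilon(\sqrt\nu)\quad\text{whenever }|\xi-\xi_\epsilon|=O(\nu^{-1/2}).\tag{18}$$

*2) The bound for every $M$:* If $\ln C_0\le M$, the claim is trivial. Otherwise $m\le M$. Since $H\le m$, we have $\varphi\le m\Phi$.

Choose $\xi'$ with $\Phi(\xi')=1-\epsilon/2$. By (17), $\xi'-\xi_\epsilon=O_\epsilon(1)$, so $p':=\Phi(\xi'-\Delta)\le e^{c_\epsilon m}/C_0$. The union bound gives $\mathbb EP_e\le\epsilon/2+(L-1)p'$. Hence $C^{\sf rnd}\ge\epsilon/(2p')\ge e^{-c_\epsilon M}C_0$, after enlarging $c_\epsilon$.

*3) Tail estimates in $\xi$:* From now on $M$ is large. Apply Lemma 4 with $A=M/8$. On $(0,\theta_1]$ put
$$H_1=h\sin\theta\cos\theta,\qquad E=k\sin^2\theta\cos^2\theta=(m-1)\cos^2\theta+(K-1)\sin^2\theta.$$
We have $H_1^2\ge AE$ and $E\ge H_1>0$, so $E\ge H_1\ge A$. Also $E+1\ge\min\{m,K\}\ge\nu$, so $E\ge\nu/2$.

Since $|H-H_1|\le1$, it follows that $H\ge A/2$ and $H^2\ge A\nu/8$. By (16), $-H'\le20H^2/A$. Integrating $(\varphi/H)'=\varphi(1-H'/H^2)$ now gives
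$$\sqrt{M\nu}/8\le H\le\alpha\le(1+O(1/M))H\qquad(\theta\le\theta_1).\tag{19}$$
This range contains every $\theta$ with $F(\theta)\le e^{-M/2}$.

Let $H_0=H(\xi_0)$. By (16),
$$\ln\frac{\varphi(\xi_*)}{\varphi(\xi_0)}\ge\int_0^{H_0}\frac{y\,dy}{2\nu+2y}\ge\frac{H_0^2}{4(\nu+H_0)}.$$
By (17) and (19), $1/C_0\le\varphi(\xi_0)/H_0\le\varphi(\xi_0)/\varphi(\xi_*)$. Therefore $H_0^2\le4(\nu+H_0)\ln C_0$, which gives $H_0=O(\sqrt\nu\ln C_0)$. As $H_0\le m$ too, we get $H_0=O(\sqrt\nu M)$. Hence
$$J=\frac{\varphi(\xi_\epsilon)}{H_0}\big(1+O(1/M)\big)\ge\frac{c_\epsilon}M.\tag{20}$$

*4) The local law of the radius:* Let $Z=\ln(F(r_\epsilon)/F(\varrho))$. Integration by parts gives
$$\Pr(Z>0)=\int_0^{r_\epsilon}(-F\Lambda')=1-\epsilon-J.\tag{21}$$

Use $z=\ln(F(r_\epsilon)/F)$ as a coordinate, so that $dz/d\xi=-\alpha$. On the window $|z|\le\sqrt M$ we have $F\le e^{-M/2}$. By (19), $|\xi-\xi_0|=O(\nu^{-1/2})$ there. Equations (18) and (19) then give
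$$\frac{d\ln\Lambda}{dz}=\frac{H(\xi)-H(\xi+\Delta)}{\alpha(\xi)}=1+O_\epsilon(M^{-1/2}).$$
The density of $Z$ is $F\Lambda\cdot d\ln\Lambda/dz$, and $d\ln F/dz=-1$. On the window, this density therefore equals
$$J\Big(1+O_\epsilon\Big(\frac{1+|z|}{\sqrt M}\Big)\Big).\tag{22}$$

*5) Proof of (3) and (4):* Put $\omega(\lambda)=(1-e^{-\lambda})/\lambda$, and note that $LF(\varrho)=e^{t-Z}$. For $|t|\le2$,
$$|\omega(e^{t-z})-\mathbf 1_{z>0}|=O(e^{-|z|}),\qquad\int_{\mathbb R}\big(\omega(e^{t-z})-\mathbf 1_{z>0}\big)dz=1-\gamma-t.$$
The integral follows by letting $u\downarrow0$ in
$$\int_0^\infty\omega(\lambda)\lambda^{u-1}d\lambda=\frac{\Gamma(1+u)}{u(1-u)}=\frac1u+1-\gamma+O(u).$$
Values of $Z$ outside the window contribute $O(e^{-\sqrt M})$ to $\mathbb E[\omega(e^{t-Z})-\mathbf 1_{Z>0}]$. By (20), this is $O_\epsilon(JM^{-1/2})$. Thus (21) and (22) yield
$$\mathbb E\,\omega(e^{t-Z})=1-\epsilon+J\big(-\gamma-t+O_\epsilon(M^{-1/2})\big).\tag{23}$$
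Together with (1) and (2), this proves (4).

For arbitrary classes, write $\lambda=e^{t-z}$. We always have $v/\lambda\le\min\{1,1/\lambda\}$ and $1-\omega(\lambda)\le\lambda$. Outside the window, therefore, $v/\lambda-\omega(\lambda)\le O(e^{-\sqrt M})$.

Inside the window, Lemma 2 with $M'=M/2$ gives
$$v/\lambda-\omega(\lambda)\le\min\{\lambda,\eta,\eta/\lambda\},\qquad\eta=c(\ln M)^2/\sqrt M.$$
The right side has $z$-integral $2\eta+\eta\ln(1/\eta)=O(\delta_M)$. By (1), (20) and (22),
$$P_c\le\mathbb E\,\omega(e^{t-Z})+O_\epsilon(J\delta_M).$$
Now (23) proves (3). ∎

### D. Proof of Proposition 2

At $\xi_\epsilon$ we have $\cos^2\theta=b$, and at $\xi_0$ we have $\cos^2\theta=(1+S)b/(1+Sb)$. Hence
$$\varphi(\xi_\epsilon)=\frac{2b^{K/2}(1-b)^{m/2}}{\mathrm B(K/2,m/2)},\qquad H_0=\frac{N(1+S)b}{1+Sb}-K,\qquad\Lambda(r_\epsilon)=\frac{(1+Sb)^{N/2}}{(1+S)^{K/2}}.$$
Since $C_0=\Lambda(r_\epsilon)/J$, Theorem 1 and (20) give (6).

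*(a)* Here $\nu\to\infty$ and $\xi_*-\xi_0\to\Delta>0$. The tail bound preceding (17) gives $C_0\to\infty$, so $M\to\infty$.

By (18), $Nb-K=H(\xi_\epsilon)=O_\epsilon(\sqrt\nu)$. By (16) and (17), $H_0$ has order $\nu$ and $\varphi(\xi_\epsilon)$ has order $\sqrt\nu$. Thus (6) gives $\ln C^{\sf sel}=I+O_{\epsilon,S}(\sqrt\nu)$.

The second derivative of $\ln(1+S\zeta)$ lies between two negative constants on $[0,1]$. Therefore $I$ has order $N\zeta(1-\zeta)=\nu$, which has order $\min\{K,m\}$.

*(b)* Let $\phi$ be the standard normal density, and put $u=(\mathsf B-\zeta)/\sqrt{2\zeta(1-\zeta)/N}$. Expand the logarithm of the beta density for $|u|\le\ln N$, and bound the tails by log-concavity. Up to an $L^1$ error $o(N^{-1/2})$, the density of $u$ is
$$\phi(u)\Big[1+\frac{(1-2\zeta)(u^3-3u)}{3\sqrt{\nu/2}}\Big].$$
Integrating and inverting gives
$$b=\zeta-q\sqrt{\frac{2\zeta(1-\zeta)}N}+\frac{2(1-2\zeta)(q^2-1)}{3N}+o(1/N).$$
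The same expansion gives $\varphi(\xi_\epsilon)\sim\sqrt{2\nu}\,\phi(q)$. Also $H_0\sim\nu S/(1+S\zeta)$, so $H_0/\varphi(\xi_\epsilon)\sim\sqrt{2\pi NV}e^{q^2/2}$. Expanding $\frac N2\ln(1+Sb)$ to second order in $b-\zeta$ and substituting in (6) proves (b).

*(c)* Let $F_K(t_\epsilon)=\epsilon$. On bounded sets, the density of $N\mathsf B$ is $1+O_K(1/N)$ times the $\chi_K^2$ density. Hence $Nb=t_\epsilon+O_{K,\epsilon}(1/N)$. Markov's inequality in Definition 1 gives $C_0\to\infty$, so $M\to\infty$. Formula (6) becomes
$$C^{\sf sel}\sim c_{K,\epsilon}\,S^{1-K/2}\exp\Big(\frac{St_\epsilon}2-\frac{S^2t_\epsilon^2}{4N}\Big).$$
Applying this with $N=\max\{KC_\infty,\lceil S^3\rceil\}$ and using Proposition 1 gives $C_\infty\sim c_{K,\epsilon}S^{1-K/2}e^{St_\epsilon/2}$. Along the original sequence, $(\ln C_\infty)^2/N=S^2t_\epsilon^2/(4N)+o(1)$. This proves (c). ∎

### E. Proof of Proposition 3

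*(a)* When $m=K$, the density $\varphi$ is even, so $\xi_\epsilon>0$. Choose $S$ with $\Delta=\xi_\epsilon$. Then $r_\epsilon=\pi/4$ and $C_0=2$.

Two orthogonal classes have $P_c=\Pr(\Theta\le\pi/4)=1-\epsilon$ and $v=\min\{1,2F\}$. A random pair has $\mathbb Ev=1-(1-F)^2$, which is strictly smaller for $0<F<1$. By (1), it misses the target.

*(b)* Take $L$ hyperplanes whose normal lines are equally spaced in a fixed plane. The classifier depends only on the projection of $\mathbf x$ onto that plane. This projection has independent components of variances $1$ and $1+S$, so
$$P_c=\frac2\pi\arctan\Big(\sqrt{1+S}\,\tan\frac\pi{2L}\Big).$$
Thus
$$\liminf_{S\to\infty}\frac{C^{\sf sel}}{\sqrt S}\ge\frac\pi2\tan\frac{\pi\epsilon}2\ge\frac{\pi^2\epsilon}4.$$

For random classes, $\mathbb EP_c=\mathbb E(1-F(\Theta))^{L-1}$, which decreases in $L$. With $L=\lceil2\epsilon\sqrt S\rceil$, it tends to $\mathbb E\exp(-2\epsilon f(0)\chi_1/\chi_K)$ as $S\to\infty$. Since $f(0)\sim\sqrt{2K/\pi}$, this limit converges as $K\to\infty$ to
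$$\mathbb E\exp\big(-2\epsilon\sqrt{2/\pi}\,\chi_1\big)\le1-\frac{4\epsilon(1-\epsilon)}\pi<1-\epsilon.$$
Hence $\limsup_{S\to\infty}C^{\sf rnd}/\sqrt S\le2\epsilon$ for all large $K$, and the claim follows. ∎
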